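# On the Time for the Continuous–Time Stochastic Heavy–Ball Method to Reach a Global Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stochastic heavy-ball diffusion of Hu, Li and Zhou has noise in the position as well as in the velocity. We ask how long it takes to reach a *global* minimum. With velocity noise alone, the logarithm of this time is proportional to the height of the barriers. We prove that position noise removes this dependence almost entirely. For an arbitrarily rugged landscape in a convex bowl of radius $R$, the time is at most $\exp(Cd^2\alpha R^2\ln\kappa/\varepsilon)$ as the stepsize $\varepsilon$ tends to zero. Here $d$ is the dimension, $\alpha$ is the friction, and $\kappa$ measures the steepness of the landscape. The logarithm disappears when a fixed landscape is multiplied by a large constant, and it disappears for all landscapes in dimension one. The order $\alpha R^2$ is optimal. For additive noise we also show that, at every fixed $\varepsilon$, the time to leave a ball is polynomial in the steepness.

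**Index Terms**—heavy–ball method, global optimization, position noise, quasi-potential, kinetic Poincaré inequality.

## I. Introduction

We are concerned with global solutions of a smooth nonconvex problem
$$\min_{x\in\mathbb R^d}f(x).$$
Hu, Li and Zhou [1] studied a version of Polyak's heavy-ball method [2], with stepsize $\varepsilon$ and friction $\alpha>0$, in which both updates are noisy:
$$x_k=x_{k-1}+\varepsilon(v_k+\text{noise}),\qquad v_k=(1-\alpha\varepsilon)v_{k-1}-\varepsilon(\nabla f(x_{k-1})+\text{noise}).$$
On the time scale $t=k\varepsilon$ they model it by
$$\begin{cases}dX=V\,dt+\sqrt\varepsilon\,\sigma_1(X,V)\,dW^1,\\ dV=-(\alpha V+\nabla f(X))\,dt+\sqrt\varepsilon\,\sigma_2(X,V)\,dW^2,\end{cases}\tag{1}$$
with independent Brownian motions $W^1,W^2$. They bound by $O(\ln\varepsilon^{-1})$ the mean time needed to pass the saddle points and arrive at a local minimum.

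Going on to a global minimum takes a time of order $e^{\mathcal E/\varepsilon}$. If $\sigma_1=0$ and $\sigma_2=I$, then (1) is the kinetic Langevin equation, and $\mathcal E$ is $2\alpha$ times a barrier height [3], [4]. In [1] the position noise $\sigma_1$ serves to make the equation elliptic, and it is dropped in the heuristic computation. We ask what it does to $\mathcal E$. The answer is that height is replaced by squared width.

**Meta-Theorem 1.** *Let the position noise be nondegenerate, and let the wells of $f$ lie in a convex bowl of radius $R$. Then the process (1) reaches a global minimum with an exponent*
$$\mathcal E\lesssim d^2\,\alpha R^2\,\ln(\text{steepness of }f),$$
*however many wells there are. If $f$ is replaced by $Kf$, the exponent stays bounded as $K\to\infty$. If $d=1$, then $\mathcal E\lesssim\alpha R^2$ for every such $f$.*

The precise statement is Theorem V.5. To compare it with earlier results, replace $f$ by $Kf$ and keep the noise fixed.

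For kinetic Langevin dynamics the exponent grows like $K$. Momentum can improve the prefactor [5], but the critical depth still governs the search for a global minimum [6]. Azizian et al. [7] characterize the global convergence time of stochastic gradient descent, and for isotropic Gaussian noise their exponent also grows like $K$. Quantum tunneling [8] and its classical path-integral counterpart [9] give $\sqrt K$. Weaker dependence on height is known for heavy-tailed jumps [10] and for noise whose variance is proportional to the loss [11]. Energy-conserving descent [12] crosses barriers by dispensing with friction. In contrast, our results apply to constant friction and additive Gaussian noise, both chosen without reference to $f$.

The closest earlier theory is low-friction averaging for one degree of freedom [4, Ch. 8–9], [13]. It allows noise in both variables, and for a fixed one-dimensional well its formulas predict a finite limit as $K\to\infty$. It gives no bound uniform in $f$, and its extension to higher dimensions requires information about the Hamiltonian flow, such as ergodicity. We need no such information.

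Our proofs adapt three known ideas. These are the volume growth of reachable sets [14], kinetic Poincaré inequalities [15], [16], and the passage from a Poincaré inequality to concentration of measure [17]. In our kinetic inequality, position and velocity exchange their usual roles.

Section II reduces the question to a control problem, and Section III treats the quadratic case. Section IV gives a Hamiltonian form of the control problem. Section V contains the main results, Section VI shows their sharpness, and Section VII discusses their limits. The longer proofs are in the appendices.

## II. Randomly Perturbed and Controlled Oscillators

Throughout, $f$ is a $C^2$ Morse function with $\|\nabla^2f\|\le L$ and with $x\cdot\nabla f(x)\to\infty$ as $|x|\to\infty$. The matrices $\sigma_1,\sigma_2$ are bounded and Lipschitz, and
$$\sigma_1\sigma_1^T\succeq I.$$
A lower bound $a_0I$ would divide all exponents by $a_0$. We allow $\sigma_2$ to be degenerate or zero. The letter $C$ denotes absolute constants.

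A *free trajectory* is a solution of (1) with $\varepsilon=0$. Along it the energy $H=\frac12|v|^2+f(x)$ satisfies $\dot H=-\alpha|v|^2$. Hence it converges to a point of the finite set
$$\mathcal Z=\{(x,0):\nabla f(x)=0\}.$$
For an open set $O\subset\mathbb R^{2d}$ with hitting time $\tau_O$, define the exponent
$$\mathcal E(O)=\sup_{y\in\mathbb R^{2d}}\ \limsup_{\varepsilon\to0}\ \varepsilon\ln\mathbf E_y\tau_O .$$

We estimate it through the controlled oscillator
$$\dot X=P+u_1,\qquad \dot P=-\alpha P-\nabla f(X)+\alpha u_2,\tag{2}$$
with cost $\frac12\int(|u_1|^2+|u_2|^2)\,dt$. Let $\mathcal S(y,y')$ be the infimum of the cost over paths from $y$ to $y'$, of any duration.

The function $\mathcal S$ satisfies the triangle inequality. It is finite and locally Lipschitz, as one sees by following straight segments at unit speed. In particular, $\mathcal S(y,z)=0$ if the free trajectory from $y$ converges to $z$.

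The control $u_2$ can be absorbed into the position equation. Put
$$D(t)=\alpha\int_0^te^{-\alpha(t-s)}u_2(s)\,ds,\qquad V=P-D,\qquad u=u_1+D.$$
Young's inequality gives $\|D\|_2\le\|u_2\|_2$, so
$$\dot X=V+u,\qquad \dot V=-\alpha V-\nabla f(X),\qquad \tfrac12\|u\|_2^2\le\|u_1\|_2^2+\|u_2\|_2^2.\tag{3}$$
This is why only $\sigma_1$ has to be nondegenerate.

**Lemma II.1.**

*(a) If $O$ is an open neighborhood of $z^*\in\mathcal Z$, then $\mathcal E(O)\le2\max_{z\in\mathcal Z}\mathcal S(z,z^*)$.*

*(b) If $O=G\times\mathbb R^d$ with $G$ open and nonempty, then $\mathcal E(O)\le2\max_{z\in\mathcal Z}\inf_{y\in O}\mathcal S(z,y)$.*

The proof is a standard Freidlin–Wentzell argument and is given in Appendix A.

## III. Heuristic Derivation for a Quadratic Well

Let $f(x)=\frac\lambda2|x|^2$ and $\sigma_i=\sqrt{a_i}\,I$, where for comparison we allow $a_1=0$. The stationary law is Gaussian. Its second moments in each coordinate, divided by $\varepsilon$, satisfy
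$$2c_{xv}+a_1=0,\qquad c_{vv}=\alpha c_{xv}+\lambda c_{xx},\qquad 2\alpha c_{vv}+2\lambda c_{xv}=a_2.$$
The exponent for reaching distance $r$ should therefore be
$$\frac{r^2}{2c_{xx}}=\frac{\alpha r^2}{a_1+(a_2+\alpha^2a_1)/\lambda}.\tag{4}$$
If $a_1=0$, this is proportional to the height $\lambda r^2/2$. If $a_1=1$, it never exceeds $\alpha r^2$. The reason is that a centered random displacement $\xi$ adds energy $\frac\lambda2\mathbf E|\xi|^2$ on average, so a steeper well is heated in proportion.

In a general landscape the curvature varies and has both signs, so this reasoning does not apply directly. What survives is a statement about phase volume. Friction contracts volume at the rate $\alpha d$, whatever $f$ is. The control $u_1=2\alpha X$ turns this contraction into expansion, and within distance $r$ of the origin it costs at most $2\alpha^2r^2$ per unit time. A well has phase volume polynomial in its steepness, so it overflows after a logarithmic time.

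## IV. Hamiltonian Formulation of the Control Problem

Fix a length $r$. Measure position in units of $r$, time in units of $1/\alpha$, and $f$ in units of $\alpha^2r^2$. Then the friction becomes $1$, the bound $L$ becomes $L/\alpha^2$, and both $\varepsilon$ and all costs are divided by $\alpha r^2$. Below, "take $\alpha=r=1$" refers to this change of units. In this section $\alpha=1$.

For $\omega>0$ introduce a new velocity $q$ by
$$(x,p)=\Theta(x,q):=(x,\ \omega q-x).$$
Consider the frictionless system
$$\dot X=\omega q+w_1,\qquad \omega\dot q=-\nabla f(X)+w_2,\tag{5}$$
with action $\frac12\int(|w_1|^2+|w_2|^2+|X|^2)\,dt$.

The map $\Theta$ sends a solution of (5) to a solution of (2), with $u_1=w_1+X$ and $u_2=w_2-w_1-X$. Its cost is at most five times its action. Moreover, (5) is reversible: the path $(X(-t),-q(-t))$ is again a solution, with the same action.

Let $U$ be the infimum of the action needed to reach a point from a given compact set. Like $\mathcal S$, it is locally Lipschitz. At a point of differentiability, extend a nearly optimal path for a short time with $w_1=\nabla_xU$ and $w_2=\nabla_qU/\omega$. This gives, almost everywhere,
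$$\omega\mathcal LU+\tfrac12|\nabla_xU|^2+\tfrac1{2\omega^2}|\nabla_qU|^2\le\tfrac12|x|^2,\qquad \mathcal L:=q\cdot\nabla_x-\omega^{-2}\nabla f\cdot\nabla_q.\tag{6}$$
The same argument for (2) shows that $U=\mathcal S(z,\cdot)$ satisfies
$$F\cdot\nabla U+\tfrac12|\nabla U|^2\le0,\qquad F(x,p):=(p,\,-p-\nabla f(x)).\tag{7}$$

We also need an estimate near a critical point $x_0$. For $\kappa\ge1+L$,
$$\mathcal S(y,y')\le13\rho^2\qquad\text{for all }y,y'\in\{\kappa|x-x_0|\le\rho,\ |p|\le\rho\}.\tag{8}$$
Indeed, following the segment from $y$ to $y'$ in unit time requires $|u_1|\le3\rho$ and $|u_2|\le4\rho$.

## V. Rigorous Bounds in the General Case

### A. Rugged bowl property

**Definition V.1.** We call $f$ a *rugged bowl* with parameters $\Lambda,h>0$ if, after a translation and the addition of a constant, the following hold.

(i) $f_0\le f\le f_0+h$ for a $C^2$ function $f_0$ with $\nabla^2f_0\succeq\Lambda I$ and $\min f_0=f_0(0)=0$.

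(ii) Every critical value of $f$ is at most $2h$.

Its *radius* and *steepness* are
$$R=\sqrt{h/\Lambda},\qquad \kappa=2+\frac{L}{\min(\alpha^2,\Lambda)}.$$

All critical points lie in $|x|\le2R$, and comparison at infinity gives $\Lambda\le L$. The barriers may have height of order $h$, and the number and arrangement of the wells are unrestricted. For example, a Morse function is a rugged bowl if it is a positive definite quadratic plus a perturbation bounded in $C^2$.

Replacing $f$ by $Kf$ multiplies $h$ by $K$ and leaves $R$ unchanged.

### B. Exit from one ball

The results of this subsection do not use Definition V.1.

**Theorem V.1.** *Let $\tau$ be the exit time of $X$ from any ball of radius $r$.*

*(a) Suppose that $\sigma_1,\sigma_2$ are constant, and put $\kappa_0=2+L/\alpha^2$. For every $d$, every $\varepsilon>0$ and every initial state $y$,*
$$\mathbf E_y\tau\le\frac{C\ln\kappa_0}{\alpha}\ \kappa_0^{\,C\alpha r^2/\varepsilon}.$$

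*(b) If $d=1$, then $\limsup_{\varepsilon\to0}\varepsilon\ln\mathbf E_y\tau\le C\alpha r^2$ for every $y$.*

*Proof of (a).* Take $\alpha=r=1$ and center the ball at $0$. On a probability space with measure $\mathbf Q$, let $(X^0,V^0)$ solve (1) from $y$. Let $\zeta=(\zeta_1,\zeta_2)$ be independent of the noise and uniform on $\{|\zeta_1|\le1/\kappa_0,\ |\zeta_2|\le1\}$.

For $t\le1$ put $(X,P)=(X^0,V^0)+t\zeta$. This solves (2), with the noise of (1) added, for the controls
$$u_1=\zeta_1-t\zeta_2,\qquad u_2=(1+t)\zeta_2+\nabla f(X)-\nabla f(X^0).$$
They satisfy $|u_1|\le2$ and $|u_2|\le3$. For $1<t\le T:=1+\ln(4\kappa_0^2)$, continue with $u_1=2X$ and $u_2=0$.

Fix the noise path. The noise is additive and the drift after time $1$ has divergence $d$. Hence the injective map $\zeta\mapsto(X_T,P_T)$ multiplies volume by $e^{d(T-1)}$.

If $X$ stays in the ball up to time $T$, then $|\nabla f(X)-\nabla f(0)|\le L$. By variation of constants, $P_T$ then lies within $L+3\le2\kappa_0$ of a point that does not depend on $\zeta$. Comparing volumes gives
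$$\mathbf Q(\tau>T)\le(2\kappa_0^2)^de^{-d(T-1)}\le\tfrac12.$$

Switch the controls off at time $\tau\wedge T$, so that their cost is at most $C\ln\kappa_0$. By the substitution (3), $(X,V)$ solves (1) with an additional adapted drift $u$ in the position, and $\|u\|_2^2\le C\ln\kappa_0$. Girsanov's theorem gives a measure $\mathbf P$ under which $(X,V)$ solves (1), with relative entropy $\mathrm{KL}(\mathbf Q|\mathbf P)\le C\varepsilon^{-1}\ln\kappa_0$. The entropy inequality
$$\mathbf Q(A)\ln\frac1{\mathbf P(A)}\le\mathrm{KL}(\mathbf Q|\mathbf P)+\ln2\tag{9}$$
now yields $\mathbf P_y(\tau\le T)\ge\frac14\kappa_0^{-C/\varepsilon}$. This bound is uniform in $y$, so the Markov property proves (a). ∎

Part (b) follows from Lemma II.1(b) and the next proposition, applied to a slightly larger interval.

**Proposition V.2.** *Let $d=1$, let $I$ be an open interval, and let $z\in\mathcal Z$. Then*
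$$\inf\{\mathcal S(z,(x,p)):x\notin I\}\le C\alpha|I|^2.$$

The function $f$ may have any number of wells in $I$, of any shapes and depths. The proof is in Appendix B.

### C. Transitions between wells

Leaving a ball does not yet mean arriving in a prescribed well. For that, we show that the set reachable at small cost soon fills most of a hot Gibbs measure.

Let $f$ be a rugged bowl and take $\alpha=R=1$, so that $h=\Lambda$. In Section IV choose $\omega=\sqrt h$. Define probability measures
$$\nu(dx)\propto e^{-f/h}dx,\qquad \gamma=\mathcal N(0,I_d),\qquad \mu(dx\,dq)=\nu(dx)\gamma(dq).$$
The flow of $\mathcal L$ preserves $\mu$. We have
$$\operatorname{Var}_\nu\phi\le3\int|\nabla\phi|^2d\nu,\qquad \int|x|^2\phi^2d\nu\le6d\int\phi^2d\nu+12\int|\nabla\phi|^2d\nu.\tag{10}$$

To see this, first use the weight $e^{-f_0/h}$, noting that $\nabla^2(f_0/h)\succeq I$. The first inequality then holds with constant $1$ by the Brascamp–Lieb inequality [18]. The second holds with constants $2d$ and $4$: use $|x|^2\le x\cdot\nabla f_0/h$, integrate by parts, and apply Young's inequality. Changing the weight to $e^{-f/h}$ loses at most a factor $e<3$.

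**Lemma V.3 (Kinetic Poincaré inequality).** *Let $g$ be locally Lipschitz, with $0\le g\le1$ and $\nabla g\in L^2(\mu)$. Then*
$$\operatorname{Var}_\mu g\le C\Big(\|\nabla_xg\|_{L^2(\mu)}^2+\sqrt d\,\|\mathcal Lg\|_{L^1(\mu)}\Big).$$

The constant involves no derivative of $f$. This is what makes the final bound insensitive to the ruggedness of the landscape. The proof is in Appendix C.

**Proposition V.4.** *For any compact sets $Q_0,Q_1$ of positive measure, there are points $y_i\in\Theta Q_i$ with*
$$\mathcal S(y_0,y_1)\le Cd\Big(1+\ln\frac1{\mu(Q_0)\mu(Q_1)}\Big).$$

*Proof.* Let $U$ be the action function of (5) from $Q_0$. Put $\eta=C_0d$, where $C_0\ge3$ will be a large absolute constant. For $s\ge0$ define
$$g=e^{-(U-s)_+/\eta},\qquad m(s)=\int g\,d\mu,\qquad B=\int|x|^2g\,d\mu.$$
By (6), almost everywhere,
$$\omega\mathcal Lg\ge\frac\eta2\,\frac{|\nabla_xg|^2+\omega^{-2}|\nabla_qg|^2}{g}-\frac{|x|^2g}{2\eta}.$$

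Let $\chi\ge0$ be a smooth compactly supported function of $\frac12|q|^2+f/h$. Then $\int\chi\,\mathcal Lg\,d\mu=0$, and therefore also $\int\chi|\mathcal Lg|\,d\mu=2\int\chi(\mathcal Lg)_-\,d\mu$. Letting $\chi\uparrow1$, we obtain
$$\int\frac{|\nabla_xg|^2+\omega^{-2}|\nabla_qg|^2}{g}\,d\mu\le\frac B{\eta^2},\qquad \int|\mathcal Lg|\,d\mu\le\frac B{\omega\eta}.\tag{11}$$
The second inequality of (10), applied to $\sqrt g$, gives $B\le6dm+3B/\eta^2$. Hence $B\le12dm$.

We now bound the variance of $g$, using (11) and $g\le1$. If $\omega\ge\sqrt d$, Lemma V.3 gives
$$\operatorname{Var}_\mu g\le Cm\,(d/\eta^2+d/\eta).$$
If $\omega<\sqrt d$, the ordinary Poincaré inequality for the product $\nu\otimes\gamma$ gives
$$\operatorname{Var}_\mu g\le Cm\,d^2/\eta^2.$$
Choose $C_0$ so that $\operatorname{Var}_\mu g\le m/10$ in both cases.

The function $m$ is Lipschitz and nondecreasing. For almost every $s$,
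$$\eta m'(s)=m-\mu(U\le s)\ge m-\int g^2d\mu\ge m\,(0.9-m).$$
Since $m(0)\ge\mu(Q_0)$, it follows that $m(s_0)\ge0.8$ for $s_0=10\eta\ln(1/\mu(Q_0))$. Therefore
$$\mu(U<s_0+2\eta)\ge0.8-e^{-2}>\tfrac12.$$

Apply the same argument to the image of $Q_1$ under $q\mapsto-q$, and reverse time. The points from which $Q_1$ can be reached with action less than $10\eta\ln(1/\mu(Q_1))+2\eta$ also have measure greater than $\frac12$. The two sets intersect. Concatenate the two paths at a common point and apply $\Theta$. ∎

### D. Main Theorem

**Theorem V.5.** *Let $f$ be a rugged bowl with radius $R$ and steepness $\kappa$. Let $x^*$ be any local minimizer, for instance a global one, and let $O$ be any open neighborhood of $(x^*,0)$.*

*(i) In every dimension,*
$$\mathcal E(O)\le Cd^2\alpha R^2\ln\kappa.$$

*(ii) Let $\mathcal E_K(O)$ be the exponent for the objective $Kf$. There is a constant $C_f$, depending only on $f$, such that*
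$$\limsup_{K\to\infty}\mathcal E_K(O)\le C_f\,\alpha.$$

*(iii) If $d=1$, then $\mathcal E(O)\le C\alpha R^2$.*

*Proof of (i).* Take $\alpha=R=1$. For a critical point $x_0$ put
$$Q(x_0)=\{(x,q):\|x-x_0\|_\infty\le1/\kappa,\ \|q\|_\infty\le1/\kappa\}.$$
On this cube $f/h\le2+Ld/(2\kappa^2h)\le2+d$. Also $\int e^{-f/h}dx\le(2\pi)^{d/2}$. Hence
$$\ln\frac1{\mu(Q(x_0))}\le Cd\ln\kappa.$$

Since $\omega\le\sqrt L\le\kappa$ and $|x_0|\le2$, the set $\Theta Q(x_0)$ lies in the box of (8) with $\rho=4\sqrt d$. Each of its points is thus joined to $(x_0,0)$, in either direction, at cost at most $Cd$.

Proposition V.4, applied to $Q(x_0)$ and $Q(x^*)$, gives
$$\mathcal S((x_0,0),(x^*,0))\le Cd^2\ln\kappa.$$
Restore the units and apply Lemma II.1(a). ∎

Parts (ii) and (iii) are proved in Appendix D.

**Remark V.6.** One may take $O=\{H<\min f+\delta\}$ for any $\delta>0$. Then $\tau_O$ is the stopping time $\mathcal T^{H,\varepsilon}$ of [1], with a global minimum as the target. Returning to the time scale of the iterations multiplies $\tau_O$ by $1/\varepsilon$, which does not change the exponent.

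## VI. Sharpness

**Proposition VI.1.** *Let $\sigma_i=\sqrt{a_i}\,I$, with $a_1,a_2\ge0$ not both zero. Suppose that $f(x)=f(x_0)+\frac\lambda2|x-x_0|^2$ for $|x-x_0|\le r$, where $\lambda>0$. Then the exit time $\tau$ from this ball satisfies*
$$\liminf_{\varepsilon\to0}\varepsilon\ln\mathbf E_{(x_0,0)}\tau\ge\frac{\alpha r^2}{a_1+(a_2+\alpha^2a_1)/\lambda}.$$

*Proof.* Until time $\tau$ we have $X=x_0+\sqrt\varepsilon\,\xi$, where $\xi$ is the position of a stable linear system started at zero. The process $\xi$ is centered Gaussian and does not depend on $\varepsilon$. Its covariance is at most the stationary value $c_{xx}I$, and $\mathbf E\sup_{[n,n+1]}|\xi|$ is bounded in $n$. The Borell–TIS inequality gives
$$\mathbf P\Big(\sup_{[n,n+1]}|\xi|\ge r/\sqrt\varepsilon\Big)\le\exp\Big(-\frac{r^2-o(1)}{2c_{xx}\varepsilon}\Big),$$
uniformly in $n$. A union bound and (4) finish the proof. ∎

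Fix a smooth Morse double well $\varphi$ on the line, with minima at different heights. Let it equal $x^2/2$ plus a constant for large $|x|$. Let it be quadratic with curvature $1$ within distance $r$ of its higher minimum. Put
$$f_K(x)=K\Big(\varphi(x_1)+\tfrac12\sum_{j\ge2}x_j^2\Big).$$
This is a rugged bowl whose radius $R$ does not depend on $K$ or $d$. Let $O$ be a small neighborhood of the equilibrium at its global minimum.

If $a_1=1$ and $K\ge\alpha^2+a_2$, Proposition VI.1 gives $\mathcal E(O)\ge\alpha r^2/2$, which is a fixed multiple of $\alpha R^2$. Thus parts (ii) and (iii) of Theorem V.5 have the optimal order, and part (i) is optimal up to the factor $d^2\ln\kappa$.

If $a_1=0$, the same landscape has $\mathcal E(O)\ge\alpha Kr^2/a_2$. So the hypothesis on the position noise cannot be dropped.

## VII. Conclusion and Further Discussion

The position noise in the model of [1] changes its behavior on exponential time scales. The exponent for reaching a global minimum is governed by the friction and the width of the landscape. Barrier heights enter at most through a logarithm.

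Theorem V.5 concerns hitting times. It applies equally to leaving the global minimum for another well, so an optimizer would have to keep the best point it has visited. Except in Theorem V.1(a), the limit $\varepsilon\to0$ is taken first, and the subexponential factors may depend on $f$. All results are about the diffusion (1), and we make no claim about the discrete iteration.

We do not know whether the logarithm in Theorem V.5(i) can be removed uniformly in $f$ when $d\ge2$, or whether a factor depending on $d$ is necessary.

## Appendix A: Proof of Lemma II.1

Let $\beta$ be any number larger than the claimed bound.

*Controls.* Every $y$ satisfies $\mathcal S(y,z)=0$ for some $z\in\mathcal Z$. So a path of (2) with cost less than $\beta/2$ leads from $y$ to $z^*$ in case (a), or into $O$ in case (b). In case (a), continue it with zero controls.

The substitution (3) leaves $X$ unchanged, and in case (a) it gives $V(t)\to0$. In both cases we obtain a position control $u$, with $\frac12\|u\|_2^2<\beta$, that steers $y$ into $O$ in finite time. Since $O$ is open, the same control works on a neighborhood of $y$.

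*Probability of success.* Add the drift $u$ to the first equation of (1). By Girsanov's theorem and $\sigma_1\sigma_1^T\succeq I$, the relative entropy of the new law is at most $\beta/\varepsilon$. By Gronwall's inequality, the new process enters $O$ by the same time with probability tending to one, uniformly for initial states near $y$.

Now use (9) and a finite cover. For every compact set $\mathcal K$ there is a time $T$ such that
$$\inf_{y\in\mathcal K}\mathbf P_y(\tau_O\le T)\ge e^{-(\beta+o(1))/\varepsilon}.\tag{12}$$

*Repeated trials.* The function $\mathcal W=H+\frac\alpha2x\cdot v+\frac{\alpha^2}4|x|^2$ is bounded below and has bounded Hessian. Its derivative along free trajectories is $-\frac\alpha2(|v|^2+x\cdot\nabla f)$. For $\varepsilon\le1$, the generator of (1) applied to $\mathcal W$ is therefore bounded above, and it is at most $-1$ outside a fixed compact set $\mathcal K$.

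By Dynkin's formula, the mean time to reach $\mathcal K$ from $y$ is at most $\mathcal W(y)-\min\mathcal W$. Consider a trial that starts in $\mathcal K$, runs for time $T$, and then waits until the process is in $\mathcal K$. Its mean duration is bounded uniformly in $\varepsilon$ and in the starting point. By (12) and the strong Markov property, $\mathbf E_y\tau_O\le e^{(\beta+o(1))/\varepsilon}$. ∎

## Appendix B: Proof of Proposition V.2

The idea is to charge each increase of the attainable speed to the new positions that become reachable.

Take $\alpha=|I|=1$, and assume $z=(x_0,0)$ with $x_0\in I$. We write $v$ for the second coordinate. Put $U=\mathcal S(z,\cdot)$, and let $S$ be the infimum to be bounded.

For $0<s\le S$, the set $\Omega_s=\{U<s\}$ is open, path-connected, forward invariant under the free flow, and contained in $I\times\mathbb R$. It is bounded, since (2) gives $|P|\le\sup_I|f'|+\sqrt S$ along paths of cost less than $S$.

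Let $M=100$ and $p_k=M^k$ for $k\ge0$. Define
$$s_k=\sup\big\{s\in[0,S]:\Omega_s\subset\{|v|<p_k\}\big\}.$$
Then $\Omega_{s_k}\subset\{|v|<p_k\}$, and $s_k=S$ for large $k$. Let $J_k$ be the closure of the projection of $\Omega_{s_k}\cup\{z\}$ to the $x$-axis. These intervals are nested and have length at most $1$.

The control $u_1=M+1$, $u_2=0$, applied for unit time, either brings $|P|$ up to $M$ or moves $X$ out of $I$. Hence $s_1\le\frac12(M+1)^2$.

**Step 1: an integral inequality.** For $0<s<s'\le S$, let $\phi=\min\{(s'-U)_+,\,s'-s\}$. This function is Lipschitz with compact support. By (7) and $\operatorname{div}F=-1$,
$$\tfrac12\int|\nabla\phi|^2\le\int F\cdot\nabla\phi=\int\phi.$$
Therefore
$$\int_{\{s<U<s'\}}U_x^2\,dx\,dv\le2(s'-s)\,|\Omega_{s'}|.\tag{13}$$

**Step 2: the oscillation of $f$ on $J_k$ is at most $3p_k^2$.** Write $p=p_k$ and $\Omega=\Omega_{s_k}$. If the claim fails, there are interior points $x',x''$ of $J_k$ with
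$$f(x')-f(x'')>\tfrac12p^2+2p.$$
By reflection we may assume $x'<x''$. Let $x_1$ maximize $G(x)=f(x)+2px$ on $[x',x'']$. Then $G(x_1)-G(x'')>\frac12p^2$. In particular $x_1<x''$ and $f'(x_1)\le-2p$.

The free trajectory through $(x_1,0)$ thus moves to the right in both directions of time. As long as $|v|\le p$ and $x\le x''$, both branches satisfy
$$\tfrac12v^2\ge f(x_1)-f(x)-p(x-x_1)=G(x_1)-G(x)+p(x-x_1).$$
The right side is positive on $(x_1,x'']$ and exceeds $\frac12p^2$ at $x''$. So the trajectory contains an arc in $[x_1,x'']\times[-p,p]$ that runs from $v=-p$ to $v=p$.

By forward invariance, this arc does not meet $\Omega$. However, $\Omega$ is a path-connected subset of the strip $|v|<p$, and it has points with $x<x_1$ and points with $x>x''$. This is a contradiction.

**Step 3: many velocities occur outside the interior of $J_{k-1}$.** Let $k\ge1$ and $s_k<s<s_{k+1}$. Write $p=p_k$ and $J_{k-1}=[a,b]$. Define the open set
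$$A=\{v:(x,v)\in\Omega_s\text{ for some }x\notin(a,b)\}.$$
We claim that $|A|\ge p/10$.

Since $s>s_k$, the set $\Omega_s$ contains an arc on which $|v|$ runs from $p/2$ to $p$ and stays between these values. By reflection, assume $v>0$ on this arc.

Consider a free trajectory from $(x,v_0)\in[a,b]\times[p/2,p]$. It satisfies $\frac d{dx}(\frac12v^2+f)=-v$. While it stays in $[a,b]$ with $0<v\le2p$, Step 2 gives
$$|v^2-v_0^2|\le6p^2/M^2+4p\le5p^2/M.$$
Hence it reaches $b$ with a velocity $\Psi(x,v_0)$ that differs from $v_0$ by at most $p/10$. For two such trajectories, $|v_1^2-v_2^2|$ is nonincreasing in $x$. It follows that $\Psi(a,\cdot)$ is $2$-Lipschitz.

Extend $\Psi$ continuously by $\Psi(x,v)=v$ for $x\ge b$ and $\Psi(x,v)=\Psi(a,v)$ for $x\le a$. On the arc, $\Psi$ takes every value in $[0.6p,0.9p]$. A value taken at $x\ge a$ belongs to $A$, by forward invariance. A value taken at $x<a$ belongs to $\Psi(a,A\cap[p/2,p])$. Thus $0.3p\le3|A|$, as claimed.

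**Step 4: summation.** Put $\ell_k=|J_{k+1}|-|J_{k-1}|$. For $v\in A$, start at a point $(x,v)\in\Omega_s$ with $x\notin(a,b)$. Move horizontally away from $(a,b)$ to the end of $J_{k+1}$. This segment has length at most $\ell_k$, and along it $U$ rises from below $s$ to at least $s_{k+1}$.

Apply the Cauchy–Schwarz inequality on each such segment, integrate over $A$, and use (13):
$$\frac p{10}\,\frac{(s_{k+1}-s)^2}{\ell_k}\le\int_{\{s<U<s_{k+1}\}}U_x^2\,dx\,dv\le4Mp\,(s_{k+1}-s).$$
The speed $p$ cancels. Letting $s\downarrow s_k$ gives $s_{k+1}-s_k\le40M\ell_k$, which also holds trivially when $s_k=s_{k+1}$. Since $\sum_k\ell_k\le2$, we conclude that
$$S\le\tfrac12(M+1)^2+80M.\qquad∎$$

## Appendix C: Proof of Lemma V.3

Unmarked norms are $L^2$ norms, with the Hilbert–Schmidt norm on matrices. Put $\bar g(q)=\int g(x,q)\,\nu(dx)$ and $\sigma^2=\operatorname{Var}_\gamma\bar g$. By (10),
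$$\operatorname{Var}_\mu g=\|g-\bar g\|^2+\sigma^2,\qquad \|g-\bar g\|\le\sqrt3\,\|\nabla_xg\|.\tag{14}$$
We bound $\sigma$ using a test function $\chi=a(x)\cdot b(q)$.

*The field $b$.* Let $T_t$ be the Ornstein–Uhlenbeck semigroup of $\gamma$. Let $\nabla^*Z=q\cdot Z-\operatorname{div}Z$ be the adjoint of the gradient in $L^2(\gamma)$. Put $b=\int_0^\infty\nabla T_t\bar g\,dt$. Mehler's formula and $0\le\bar g\le1$ give
$$|b|\le\int_0^\infty\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\,dt=\frac\pi2.$$
If $\bar g=\sum_ng_n$ is the Hermite expansion, then $b=\sum_{n\ge1}\nabla g_n/n$. Hence
$$\nabla^*b=\bar g-\int\bar g\,d\gamma,\qquad \|b\|^2+\|Db\|^2=\sum_{n\ge1}\Big(\frac1n+\frac{n-1}n\Big)\|g_n\|^2=\sigma^2.$$
For any vector field $Z\in H^1(\gamma)$, Gaussian integration by parts gives
$$\|\nabla^*Z\|^2=\|Z\|^2+\int\operatorname{tr}(DZ\,DZ)\,d\gamma\le\|Z\|^2+\|DZ\|^2.\tag{15}$$

*The field $a$.* Let $a_0$ be the projection onto the ball of radius $\sqrt{12d}$ centered at $0$. By (10) with $\phi=1$, this ball has $\nu$-measure at least $\frac12$. The matrix $Da_0$ is symmetric, lies between $0$ and $I$, and equals $I$ on the ball. Thus $N=\int Da_0\,d\nu\succeq\frac12I$.

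Put $a=N^{-1}(a_0-\int a_0\,d\nu)$. Then
$$\int Da\,d\nu=I,\qquad \|Da\|_{\rm op}\le2,\qquad |a|\le C\sqrt d,\qquad \int aa^T\,d\nu\preceq12I.$$
The last bound is the Poincaré inequality in (10), applied to each linear functional of $a$.

*The estimate.* Integration by parts gives
$$\int\nabla_qg\cdot\nabla_x\chi\,d\mu=\int\nabla_xg\cdot\nabla_q\chi\,d\mu-\int\chi\,\mathcal Lg\,d\mu.\tag{16}$$
This holds first for smooth compactly supported $g$. It extends to $H^1(\mu)$ by density, because $\chi\in H^1(\mu)\cap L^\infty$ and $q,\nabla f\in L^2(\mu)$.

Since $\nabla_q\chi=Db^Ta$ and $\mu$ is a product measure, $\|\nabla_q\chi\|\le\sqrt{12}\,\sigma$. The right side of (16) is therefore at most
$$\sqrt{12}\,\sigma\|\nabla_xg\|+C\sqrt d\,\|\mathcal Lg\|_{L^1}.$$

Since $\nabla_x\chi=Da^Tb$ and $\int Da\,d\nu=I$, the left side of (16) equals
$$\int g\,\nabla^*(Da^Tb)\,d\mu=\sigma^2+\int(g-\bar g)\,\nabla^*(Da^Tb)\,d\mu.$$
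By (14) and (15), the last integral is at most $2\sqrt3\,\sigma\|\nabla_xg\|$ in absolute value. Thus
$$\sigma^2\le7\sigma\|\nabla_xg\|+C\sqrt d\,\|\mathcal Lg\|_{L^1}.$$
Young's inequality and (14) complete the proof. ∎

## Appendix D: Proof of Theorem V.5(ii) and (iii)

Take $\alpha=R=1$. By Lemma II.1(a), it suffices to bound $\mathcal S(z,z^*)$ for $z\in\mathcal Z$, where $z^*=(x^*,0)$.

**Part (ii).** The change of units absorbs $\alpha$ into $K$. The measure $\mu$ does not depend on $K$, and $\omega$ is a constant multiple of $\sqrt K$.

An equilibrium that does not correspond to a local minimum is hyperbolic and has an unstable direction. Its stable manifold has measure zero, so the basins of the local minima are dense. By continuity of $\mathcal S$, we may therefore assume that $z$ also corresponds to a local minimum.

For each local minimizer $x_i$, choose a ball around $x_i$ on which $(x-x_i)\cdot\nabla f(x)\ge\lambda|x-x_i|^2$, with $\lambda>0$. Fix a small $\theta\in(0,1)$. Consider a free trajectory $X=x_i+\xi$ of $Kf$ with
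$$|\xi(0)|\le\theta,\qquad |\dot\xi(0)|\le\theta\omega+5.$$
For large $K$ it has too little energy to leave the ball, so it converges to $(x_i,0)$. Moreover,
$$\frac d{dt}\Big(H+\xi\cdot\dot\xi+\tfrac12|\xi|^2\Big)=-K\,\xi\cdot\nabla f(X)\le-K\lambda|\xi|^2.$$
The total decrease of the expression in parentheses is $O(K)$. Hence $\int_0^\infty|\xi|^2dt\le C_f$.

Let $Q_i=\{|x-x_i|\le\theta,\ |q|\le\theta\}$ and let $y=(x,p)\in\Theta Q_i$. The free trajectory from $y$ is of the above kind, so $\mathcal S(y,(x_i,0))=0$.

For the opposite direction, take $\xi(0)=x-x_i$ and $\dot\xi(0)=-p-2(x-x_i)$. For $t\le0$ define
$$X(t)=x_i+\xi(-t),\qquad u_1=-u_2=2(X-x_i),\qquad P=\dot X-u_1.$$
This solves (2), tends to $(x_i,0)$ as $t\to-\infty$, and ends at $y$. Its cost is $4\int_0^\infty|\xi|^2dt$. Thus $\mathcal S((x_i,0),y)\le4C_f$.

The numbers $\mu(Q_i)>0$ do not depend on $K$. Proposition V.4 and the triangle inequality therefore bound $\mathcal S(z,z^*)$ uniformly for large $K$. ∎

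**Part (iii).** Here $f\ge hx^2/2$ and $f(0)\le h$. All critical points lie in $[-2,2]$, and $f\le2h$ between any two of them.

We use the following *kick*. Let $(X,\dot X)$ be the free trajectory from $(x,p+k)$. Then $(X,\dot X-ke^{-t})$ solves (2) from $(x,p)$, with $u_1=ke^{-t}$ and $u_2=0$. Its cost is at most $k^2/4$.

*Case $h\le1600$.* Starting from $z$, kick toward $x^*$ with $|k|=100$. On the way to $x^*$ we have $|\dot X|\le\sqrt{k^2+4h}$ and
$$\tfrac12\dot X^2\ge\tfrac12k^2-2h-4\sqrt{k^2+4h}>0.$$
So the path reaches $x^*$ with $|P|\le C$, and (8) gives $\mathcal S(z,z^*)\le C$.

*Case $h>1600$.* By Proposition V.2 with $I=(-4,4)$, we can reach from $z$ a state $y$ with $H(y)\ge8h$, at cost at most $C$.

The basin of $z^*$ is open and invariant, while the flow contracts area. So the basin has infinite area, and it contains a state $y'$ with $H(y')\ge8h$.

Follow the free trajectory from either $y$ or $y'$ until $H=5h$. From then on $|x|\le\sqrt{10}$ and $|v|\le\sqrt{10h}$. The set $\{f<4h\}$ is an interval that contains $0$ and all critical points. While $H\ge4h$, the trajectory swings back and forth across this interval. Over a distance $4\sqrt{10}$ it loses energy at most $40\sqrt h<h$. It therefore crosses $x=0$ to the right with
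$$5h-40\sqrt h\le H\le5h,\qquad v\ge\sqrt{6h}.$$

The crossing velocities of the two trajectories thus differ by at most $40/\sqrt6<17$. A kick with $|k|<17$ transfers the first trajectory to the second, which converges to $z^*$. Hence $\mathcal S(z,z^*)\le C$. ∎
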